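# Asymptotically Optimal Rewards in Proof of Stake Governance with an Unknown Cost of Effort

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how a blockchain should pay its delegation representatives (DReps) in the model of Birmpas, Lazos, Markakis and Penna. The DReps share a cost function, effort raises both their accuracy and their delegation, and the protocol observes only delegation shares. We show that a protocol that does not know the cost can asymptotically match the best committee its budget could buy, in every mixed Nash equilibrium. This holds in two senses.

First, for every continuous nondecreasing cost, one parameter-free scheme secures a fraction $1-\frac{\ln K+O(1)}{2K}$ of the optimal advantage over a coin toss. Here $K$ is the information of the most informed affordable committee, in units of the best affordable single DRep. No anonymous monotone scheme improves the leading term of this loss.

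Second, fix a cost satisfying certain growth conditions, and suppose that there are enough candidates. We determine the optimal exponential decay of the failure probability as the budget grows, and a committee size that achieves it. A second scheme attains both without knowing the cost. No single scheme is asymptotically optimal in both senses.

## 1 Introduction

In several Proof of Stake communities, stakeholders hand their votes to representatives, who are expected to study each proposal. Studying is costly, so the representatives need to be paid. The protocol has little to base these payments on. It sees neither the work done nor whether the decision was right. It sees only how the stake was divided.

Birmpas, Lazos, Markakis and Penna [6] modelled this situation and asked how a fixed budget should be shared, and among how many DReps. They showed that proportional sharing can leave the election little better than a coin toss. Their alternative, Threshold($k$), supports a committee of $k$ equal DReps. The best $k$, however, depends delicately on the cost function, and they determine it only in special cases.

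This leaves a basic difficulty. A protocol that cannot observe effort is unlikely to know what effort costs. Moreover, shares do not change when all efforts are multiplied by the same number, so a committee of experts looks just like a committee that knows almost nothing. We ask whether a reward scheme can nevertheless produce a nearly optimal committee.

### 1.1 Contribution

We compare every mixed Nash equilibrium with the first-best benchmark of [6]: the most accurate effort profile, symmetric or not, whose cost fits the budget. As in [6], the DReps have a common cost function, which they know. Our schemes do not depend on it.

In Section 3 we show that accuracy is governed by the sum of the squared efforts. Let $K$ be the largest affordable value of this sum, divided by the largest affordable value of one term. We compute the optimal advantage over a coin toss, for every cost, up to a factor $1+O(1/K)$.

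In Section 4 we analyze the *Excess* scheme, which divides the budget in proportion to $w_i^2-\min_j w_j^2$, where $w_i$ is the share of DRep $i$. For every continuous nondecreasing cost it has an equilibrium, and all its equilibria attain a fraction
$$1-\frac{\ln K+O(1)}{2K}$$
of the optimal advantage (Theorem 2). Over this class of costs, every anonymous monotone scheme can lose $(1-o(1))\frac{\ln K}{2K}$ (Theorem 3). By comparison, the pure equilibria of Threshold($k$) can lose a factor approaching $\sqrt2$ as $K\to\infty$, even when $k$ is tuned to the cost.

In Section 5 we fix a strictly increasing cost satisfying growth conditions, and let the budget $B$ grow, with enough candidates. The optimal failure probability is $e^{-(\rho+o(1))B}$, where
$$\rho=\max_x\frac{-\ln(1-4x^2)}{2c(x)} .$$
It is achieved by about $B/c(x^\circ)$ DReps, where $x^\circ$ is the largest maximizer (Theorem 5). This effort depends on absolute accuracies, which shares conceal. Our *Yardstick* scheme spends a vanishing part of the budget on contests that reveal both the cost function and the absolute scale. All its equilibria attain the optimal exponent with this committee size (Theorem 6). The two kinds of optimality cannot be combined in one scheme (Theorem 7).

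In Section 6 we apply the results to S-shaped learning curves.

### 1.2 Related work

The closest work is [6]. Its guarantee for Threshold($k$) concerns pure equilibria, and compares them with equal-effort committees of the given size $k$. Beccuti and Schneider [3] add strategic voting to the model. For linear costs, they construct equilibria that improve on proportional sharing. We keep the voting model of [6]. Trade-offs between group size and competence, without incentives, are studied in [1].

Our games are contests. Rokhlin and Usov [17] compare proportional compensation with the first-best total output, and find a limiting gap of $\alpha^{1/\alpha}$ for costs of degree $\alpha$. Letina, Liu and Netzer [13] design optimal contests when the cost is known. It is a familiar feature of all-pay contests that paying nothing for last place removes rents [2], and success functions based on relative differences appear in [5]. The Yardstick scheme draws on yardstick competition [19], on estimating a market from a sample of its participants [9, 18], and on the equilibrium of the all-pay auction [11].

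On the probabilistic side, we use the optimality of log-odds weights [15]. Exponential bounds for weighted majorities are given in [4]. The role of Chernoff information per unit cost in large purchases of information is due to Moscarini and Smith [14]. For deterministic efforts scaled to zero, Theorem 1 reduces to a quadratic estimate for the first absolute moment of a Rademacher sum, proved by Yu [21], who improved on [12]. We need arbitrary accuracies and random efforts. Our proof adapts the Fourier method of Haagerup [10].

## 2 The delegation model

There are $n\ge2$ DReps and two outcomes, one of which is correct. DRep $i$ chooses an effort $x_i\in[0,1/2]$. She then votes correctly with probability $1/2+x_i$, independently of the others. We write $a_i=2x_i$. Her delegation share is $w_i=x_i/\sum_jx_j$, and $\mathbf w=0$ if all efforts vanish.

She pays $c(x_i)$, where $c$ is continuous and nondecreasing, and $c(0)=0$.

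**Reward schemes.** For each $n$ and each budget $B>0$, a scheme specifies Borel functions $f_i(\mathbf w)\ge0$ with $\sum_if_i(\mathbf w)\le B$. These functions do not depend on $c$. A scheme is *anonymous* if permuting the shares permutes the rewards. It is *monotone* if raising one's own effort never lowers one's reward. Proportional sharing and Threshold($k$) have both properties.

**Equilibria.** The utility of DRep $i$ is $f_i(\mathbf w)-c(x_i)$. An *equilibrium* is a Nash equilibrium, possibly mixed and possibly asymmetric.

Let $x_{\max}$ be the largest effort with $c(x_{\max})\le B$. Call a profile of independent random efforts *admissible* if all efforts are at most $x_{\max}$ and the expected total cost is at most $B$. Since zero effort is free, every equilibrium is admissible. We also allow costs that tend to infinity at $1/2$. Truncating such a cost at $2B$ changes neither the equilibria nor the benchmark below.

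**Objective.** The election is a majority vote with weights $\mathbf w$, and ties are broken by a fair coin. Let $P_{succ}=1-P_{fail}$ be the probability of the correct outcome, averaged also over the efforts. The *advantage* and the *information* of a profile are
$$A=2P_{succ}-1,\qquad V=\sum_i\mathbb E\,a_i^2 .$$

**Optimization benchmark.** A pure profile is *affordable* if $\sum_ic(x_i)\le B$. Let $OPT$, $A^*=A^*(B)$ and $V^*$ be the maxima of $P_{succ}$, $A$ and $V$ over affordable profiles. Put
$$K=\frac{V^*}{(2x_{\max})^2}\in[1,n].$$
For example, if $c(x)=x^\beta$ with $\beta>2$ and $B\le2^{-\beta}$, then $K=n^{1-2/\beta}$. For any fixed cost, $K\to\infty$ as $n,B\to\infty$.

Throughout, $C$ and $\kappa$ denote positive absolute constants that may change from line to line.

## 3 Warmup: What makes a committee accurate

Let $\Phi$ be the standard normal distribution function, and let $g(v)=2\Phi(\sqrt v)-1$.

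**Theorem 1.** *Let the $a_i$ be independent with values in $[0,\delta]$, where $0<\delta\le1$.*

*(a) If $V>0$, then $A\ge g(V)(1-C\delta^2/V)$.*

*(b) For every positive $v\ge V$, we have $A\le g(v)(1+C\delta^2/v)$.*

Taking $\delta=2x_{\max}$ and $v=V^*$ evaluates the benchmark.

**Corollary 1.** *For every cost, budget and $n$, we have $A^*=g(V^*)(1+O(1/K))$.*

This suggests rewarding squared shares. Paying in proportion to $w_i^2$ is not enough, because the DReps keep part of the budget as rent. For $c(x)=x^4$, the symmetric equilibrium of that rule has $V/V^*\to1/\sqrt2$ as $n\to\infty$ [17, Theorem 1]. Threshold($k$) has a different weakness: in its pure equilibria all active DReps exert the same effort [6, Theorem 3].

**Example 1** (equal efforts are not enough). Let $B=1$ and $n=r^2$ for a large integer $r$, and measure effort by $y=n^2a^2$. Let the cost be piecewise linear in $y$ through
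$$(0,0),\quad(1,n^{-2}),\quad(1+\tfrac1n,\tfrac1r),\quad(r,\tfrac1r+n^{-2}),\quad(r+1,2),$$
with the last piece extended. An affordable committee of $k$ equal DReps has $y\le1+1/n$ if $k\ge r$, and $y<r+1$ otherwise. In both cases $\sum y_i\le n+1$.

It is also affordable to have $r-1$ DReps at $y=r$ and all the others at $y=1$. This gives $\sum y_i=2n-2r+1$. Hence $K\to\infty$, and by Theorem 1 equal-effort committees attain at most $(1/\sqrt2+o(1))A^*$.

## 4 One mechanism for all costs

### 4.1 Equilibria under the Excess scheme

**Definition 1.** Let $w_{\min}=\min_jw_j$. The *Excess* scheme pays
$$f_i(\mathbf w)=B\cdot\frac{w_i^2-w_{\min}^2}{\sum_j\left(w_j^2-w_{\min}^2\right)} ,$$
and pays $B/n$ to everyone if all shares are equal.

The scheme is anonymous and monotone. If some DRep is inactive, it pays in proportion to squared shares. If all are active, the subtraction acts as an entry fee set by the DReps themselves.

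**Theorem 2.** *For every continuous nondecreasing common cost, every $B$ and every $n\ge2$, the Excess scheme has an equilibrium. Every equilibrium satisfies*
$$V\ge\Big(1-\frac{\ln K+2}{K}\Big)V^*\qquad\text{and}\qquad A\ge\Big(1-\frac{\ln K+C}{2K}\Big)A^* .$$

*Proof idea.* Some DRep earns nothing in equilibrium. She could imitate any member of the benchmark committee, so the rewards of these $n$ imitations sum to at most $B$ in expectation. If the others supplied much less information than the benchmark, this sum would exceed $B$. The difficulty is that the entry fee is random and correlated with the information supplied. We show that conditioning on the fee raises the expected information, in units of one DRep, by at most a variable with an exponential tail. The full proof is in Appendix A.2.

### 4.2 The loss is the smallest possible

**Theorem 3.** *For every anonymous monotone scheme, every $B$ and every sufficiently large $n$, there is a continuous nondecreasing cost with $K=n-O(\ln n)$, and a symmetric equilibrium with*
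$$A\le\Big(1-\frac{\ln K-3\ln\ln K-C}{2K}\Big)A^* .$$

*Proof idea.* Consider DReps whose efforts differ by a relative amount of about $(\ln n)/n$. If the scheme rewards this difference weakly, then for some cost the DReps settle mostly on the lower effort, although the higher one is affordable. If it rewards the difference strongly, then for another cost about $\ln n$ DReps are driven to negligible effort.

The costs in this construction have flat pieces. They belong to the class covered by Theorem 2, which is wider than the strictly increasing class of [6].

### 4.3 Small committees

Theorem 2 says nothing about accuracy when $K$ is small. A constant fraction can still be guaranteed against a slightly smaller budget, and some such slack is necessary.

**Theorem 4.** *Let $0<\varepsilon<1$, $B>0$ and $n\ge2$.*

*(a) For every cost, every equilibrium of the Excess scheme has $A\ge\frac\varepsilon4A^*((1-\varepsilon)B)$.*

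*(b) Every anonymous monotone scheme has, for some cost, an equilibrium with $A\le\varepsilon A^*(B)$.*

## 5 Optimal solutions for large budgets

For a fixed cost and a growing budget the advantage tends to one. The relevant question is then how fast the failure probability decays.

### 5.1 How many DReps are enough

Let $I(x)=-\frac12\ln(1-4x^2)$ be the Chernoff information of one vote.

**Definition 2.** A continuous, strictly increasing cost on $[0,1/2)$ is *regular* if:

1. $I(x)/c(x)\to0$ as $x\to0$ and as $x\to1/2$;
2. for some $d>0$, we have $c(x)\le(1/2-x)^{-d}$ for all $x$ near $1/2$.

For such a cost, let $\rho=\max_xI(x)/c(x)$, and let $x^\circ$ be the largest maximizer.

The condition at $0$ holds for every strictly increasing concave-convex cost. The conditions at $1/2$ say that reducing one's own error probability to $\eta$ costs $\omega(\ln(1/\eta))$, but at most a polynomial in $1/\eta$.

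**Theorem 5.** *Fix a regular cost, and let $B\to\infty$ with $n\ge B/c(x^\circ)$.*

*(a) We have $1-OPT=e^{-(\rho+o(1))B}$, and every admissible profile has $P_{fail}\ge e^{-(\rho+o(1))B}$.*

*(b) Admissible profiles that attain this exponent spend $B-o(B)$, in expectation, on efforts in any fixed neighbourhood of the maximizers of $I/c$.*

Thus, if the maximizer is unique, an optimal committee has $(1+o(1))B/c(x^\circ)$ members with effort close to $x^\circ$, and its other members cost $o(B)$ in total.

For comparison, [6, Theorem 7] bounds the size of an optimal equal-effort committee by $B/c(x_{tangent})$, where $x_{tangent}$ maximizes $x/c(x)$. That result relies on an unproved monotonicity assumption. Since $I(x)/x$ is increasing, $x^\circ\ge x_{tangent}$.

### 5.2 Equilibria under the Yardstick scheme

When two DReps compete for a prize $H$, the amount each spends in equilibrium is uniform on $[0,H]$. Many such duels therefore trace out the cost function. If $H$ is large, the strongest duelist is almost always right, and her share provides the missing unit of measurement.

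**Definition 3.** For large $B$, put $m=\lceil B^{1/2}\rceil$, $H=B^{1/8}$ and $L=\sqrt{\ln B}$. For $n\ge2m$, the *Yardstick* scheme pays as follows.

1. The first $2m$ DReps form $m$ fixed pairs. In each pair, the one with the larger share receives $H$, split equally in a tie. Let $v_1\le\dots\le v_m$ be the sorted shares of the first members of the pairs.
2. Put $y_j=jH/m$. Among the $j$ with $1/L\le y_j\le L$, choose the first that maximizes
$$\frac{I\big(v_j/(2v_m)\big)}{y_j}+\frac{y_j}{L^2},$$
and set $\hat\tau=y_j$. Here $I(1/2)=\infty$. If $v_m=0$, no further payments are made.
3. Put $k=\big\lfloor (B-mH)/((1+1/L)\hat\tau)\big\rfloor$. Each DRep $i$ with $2m<i\le2m+k$ receives
$$\Big(1+\frac1L\Big)\min\Big\{\frac Hm\,\big|\{j:v_j\le w_i\}\big|,\ \hat\tau\Big\}.$$
The remaining DReps receive nothing.

The payments depend only on $\mathbf w$ and total at most $B$. All efforts are still chosen simultaneously. Step 3 refunds each DRep's estimated cost with a small margin, up to the estimated optimal spending $\hat\tau$. Unlike Excess, this scheme assigns roles and is not anonymous.

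**Theorem 6.** *Fix a regular cost, and let $B\to\infty$ with $n\ge B/c(x^\circ)$. For large $B$ the Yardstick scheme has an equilibrium. Uniformly over all its equilibria,*
$$P_{fail}=e^{-(\rho+o(1))B}=(1-OPT)^{1+o(1)} .$$
*Moreover, $(1-o(1))B/c(x^\circ)$ DReps exert effort $x^\circ+o(1)$ almost surely, and the others spend $o(B)$ in total, in expectation.*

### 5.3 No scheme is optimal in both senses

Shares do not reveal whether accuracy is abundant or scarce, and the two situations call for different committees. The next result needs neither anonymity nor monotonicity.

**Theorem 7.** *There is a regular cost with the following property. Suppose that a scheme has equilibria attaining the optimal exponent for this cost, as $B\to\infty$ with $n=\lceil B^2\rceil$. Then, on some sequence of instances with $K\to\infty$, the scheme has equilibria with $\limsup A/A^*<1$.*

## 6 Application to S-shaped learning curves

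A learning curve $p$ assigns the value $a=p(t)$ to a DRep who spends $t$. Consider two families, with $\mu>0$ and $\xi\ge1$. Both are S-shaped when $\xi>1$, but their tails differ.

For $p(t)=\big(\mu t/(1+\mu t)\big)^\xi$, the cost is $a^{1/\xi}/\big(\mu(1-a^{1/\xi})\big)$, which is regular. With enough candidates, optimal committees therefore spread almost all the budget over $\Theta(B)$ DReps. The Yardstick scheme attains the optimal exponent without knowing $\mu$ or $\xi$.

The exponential curves of [6] are not regular, and they behave differently.

**Theorem 8.** *For $p(t)=(1-e^{-\mu t})^\xi$ with $\xi\ge1$, a single DRep is optimal among all affordable profiles, at every budget.*

This was shown in [6] for budgets below a threshold. It also corrects Observation 1 there, according to which three DReps beat one for large budgets. At the stated values $\mu=1$, $\xi=2$ and $B=4.35$, one DRep succeeds with probability about $0.987$, and three with probability about $0.889$.

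## 7 Conclusions

With a common cost function, a protocol does not need to know that function, or to fix a committee size, in order to approach the benchmark. The Excess scheme does so for the advantage as $K\to\infty$, at the best rate available to anonymous monotone schemes. The Yardstick scheme does so for the error exponent, for regular costs and enough candidates.

We have not optimized the parameters of the Yardstick scheme, and its convergence is slow. It remains open to attain the optimal exponent when candidates are scarce. Both schemes treat the set of DReps as fixed, and our results do not cover false identities, collusion or differing costs.

## References

1. G. Arrhenius, K. Markström. More, better or different? Trade-offs between group size and competence development in jury theorems. arXiv:2404.09523.
2. Y. Barut, D. Kovenock. The symmetric multiple prize all-pay auction with complete information. *European J. Political Economy*, 1998.
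3. J. Beccuti, M. Schneider. Rewarding informed voting in PoS governance. arXiv:2610.07959.
4. D. Berend, A. Kontorovich. Consistency of weighted majority votes. arXiv:1312.0451.
5. C. Beviá, L. Corchón. Relative difference contest success function. *Theory and Decision*, 2015.
6. G. Birmpas, P. Lazos, E. Markakis, P. Penna. Reward schemes and committee sizes in proof of stake governance. arXiv:2406.10525.
7. P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability*, 1990.
8. A. Prékopa. On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)*, 1973.
9. A. Goldberg, J. Hartline, A. Karlin, M. Saks, A. Wright. Competitive auctions. *Games and Economic Behavior*, 2006.
10. U. Haagerup. The best constants in the Khintchine inequality. *Studia Math.*, 1981.
11. M. Baye, D. Kovenock, C. de Vries. The all-pay auction with complete information. *Economic Theory*, 1996.
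12. H. König, C. Schütt, N. Tomczak-Jaegermann. Projection constants of symmetric spaces and variants of Khintchine's inequality. *J. Reine Angew. Math.*, 1999.
13. I. Letina, S. Liu, N. Netzer. Optimal contest design: Tuning the heat. *J. Economic Theory*, 2023.
14. G. Moscarini, L. Smith. The law of large demand for information. *Econometrica*, 2002.
15. S. Nitzan, J. Paroush. Optimal decision rules in uncertain dichotomous choice situations. *International Economic Review*, 1982.
16. P. Reny. On the existence of pure and mixed strategy Nash equilibria in discontinuous games. *Econometrica*, 1999.
17. D. Rokhlin, A. Usov. Asymptotic efficiency of the proportional compensation scheme for a large number of producers. arXiv:1701.06038.
18. I. Segal. Optimal pricing mechanisms with unknown demand. *American Economic Review*, 2003.
19. A. Shleifer. A theory of yardstick competition. *RAND J. Economics*, 1985.
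20. S. Szarek. On the best constants in the Khinchin inequality. *Studia Math.*, 1976.
21. L. Yu. A sharp small-coefficient variant of Khintchine's inequality and the sharp π/2 theorem. arXiv:2608.29703.

## A Appendix with Omitted Proofs

### A.1 Proof of Theorem 1

For a vector $\mathbf b\ge0$, let $R=\sum_ib_i\epsilon_i$, where the $\epsilon_i$ are independent uniform signs. Define
$$F(\mathbf b)=\frac{\mathbb E\,e^{-|R|}}{\prod_i\cosh b_i}=\frac1\pi\int_{\mathbb R}\prod_i\frac{\cos(b_it)}{\cosh b_i}\,\frac{dt}{1+t^2}.$$
The two expressions agree because $e^{-|u|}$ is the characteristic function of the Cauchy law.

**Lemma 1.** *Appending a coordinate to $\mathbf b$ does not increase $F$. Every pure profile satisfies*
$$F(\operatorname{artanh}\mathbf a)\le1-A\le F(\mathbf a),\tag{1}$$
*where the first inequality assumes that all $a_i<1$. It also satisfies*
$$\frac{\min\{1,\sqrt V\}}{1+\sqrt2}\le A\le\min\{1,\sqrt V\}.\tag{2}$$

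*Proof.* Encode the votes by $\mathbf s\in\{\pm1\}^n$, with $+1$ for a correct vote. If $\mathbb Es_i=\tanh b_i$, then $\mathbf s$ has probability $p(\mathbf s)=2^{-n}e^{\langle\mathbf b,\mathbf s\rangle}/\prod\cosh b_i$. Under any weighted majority rule, the failure probabilities at $\mathbf s$ and $-\mathbf s$ sum to one. So twice the failure probability is at least
$$\sum_{\mathbf s}\min\{p(\mathbf s),p(-\mathbf s)\}=F(\mathbf b),$$
with equality for the weights $\mathbf b$. This proves the first inequality of (1). It also proves the claim about appending, since the new voter may be given weight zero.

For the second inequality, keep the weights $\mathbf a$ and lower each $\mathbb Es_i$ from $a_i$ to $\tanh a_i$. The failure probability can only rise, and it becomes $F(\mathbf a)/2$.

For (2), take $\mathbf b=\mathbf a$. Szarek's inequality [20] gives $\sigma:=\mathbb E\sinh|R|\ge\mathbb E|R|\ge\sqrt{V/2}$. Since $\prod\cosh a_i=\mathbb E\cosh R\le1+\sigma$, we get $A\ge1-F(\mathbf a)\ge\sigma/(1+\sigma)$. This implies the lower bound.

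The upper bound is trivial if some $a_i=1$. Otherwise take $\mathbf b=\operatorname{artanh}\mathbf a$. By Cauchy–Schwarz,
$$A^2\le\Big(\tfrac12\sum_{\mathbf s}|p(\mathbf s)-p(-\mathbf s)|\Big)^2\le1-\Big(\sum_{\mathbf s}\sqrt{p(\mathbf s)p(-\mathbf s)}\Big)^2=1-\prod_i(1-a_i^2)\le V.\qquad\square$$

**Lemma 2.** *Let $b_i\in[0,\beta]$ be independent, with $\beta\le1$ and $W=\sum_i\mathbb Eb_i^2>0$. Then*
$$|1-\mathbb EF(\mathbf b)-g(W)|\le C\beta^2g(W)/W .$$

*Proof.* Put $r=1+t^2$, $W_i=\mathbb Eb_i^2$ and $\psi_i(t)=\mathbb E[\cos(b_it)/\cosh b_i]$. We have $1-g(W)=\frac1\pi\int e^{-Wr/2}\,dt/r$, since both sides equal one at $W=0$ and have the same derivative. Also $g(W)\ge\kappa\min\{1,\sqrt W\}$. It therefore suffices to show that
$$\int_{\mathbb R}\Big|\prod_i\psi_i(t)-e^{-Wr/2}\Big|\frac{dt}r\le\frac{C\beta^2e^{-\kappa W}}{\sqrt W}.\tag{3}$$
From $|\cos u|\le1-\frac12\sin^2u$ and $1/\cosh b\le1-b^2/3$ we obtain
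$$\frac{|\cos(bt)|}{\cosh b}\le1-\frac{b^2+\sin^2(bt)}6\qquad(0\le b\le1).\tag{4}$$

*The range $|t|\le1/\beta$.* Here $b_i^2r\le2$. Taylor expansion gives $|\psi_i(t)-e^{-W_ir/2}|\le C\beta^2W_ir^2$. By (4), both $\psi_i(t)$ and $e^{-W_ir/2}$ lie in $[0,e^{-\kappa W_ir}]$. Replace the factors one at a time and use $W_ir\le2$. The integrand in (3) is then at most
$$C\beta^2Wre^{-\kappa Wr}\le C\beta^2e^{-\kappa Wr/2},$$
whose integral has the required size.

*The range $|t|>1/\beta$.* The Gaussian term contributes at most $\beta^2\int e^{-Wr/2}dt$, which has the required size. For the product, define a probability measure on $(0,\beta]$ by $\nu(E)=W^{-1}\sum_i\mathbb E[b_i^2\mathbf 1_{b_i\in E}]$. By (4) and Jensen's inequality,
$$\prod_i|\psi_i(t)|\le e^{-W/6}\int\exp\Big(-\frac{W\sin^2(bt)}{6b^2}\Big)d\nu(b).$$
Fix $b$, and divide the range into the windows $|t-\ell\pi/b|\le\pi/(2b)$, for $\ell\in\mathbb Z$. On window $\ell$ we have $|\sin(bt)|/b\ge\frac2\pi|t-\ell\pi/b|$, so the exponential integrates to at most $C/\sqrt W$. On the same window, $1/r\le\beta^2/\max\{1,\ell^2\}$. Summing over $\ell$ and averaging over $b$ proves (3). $\square$

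*Proof of Theorem 1.* Part (a) follows from (1) and Lemma 2 with $\mathbf b=\mathbf a$.

For (b), if $\delta>1/2$, use $A\le1$ and $1-g(v)\le e^{-v/2}\le Cg(v)/v$. If $\delta\le1/2$, append deterministic coordinates in $[0,\delta]$ to $\mathbf a$ until its information equals $v$, and let $\mathbf b=\operatorname{artanh}\mathbf a$. By Lemma 1, the original profile has $A\le1-\mathbb EF(\mathbf b)$.

Since $a^2\le\operatorname{artanh}^2a\le a^2/(1-a^2)$, we have $b_i\le2\delta$ and $v\le W\le(1+2\delta^2)v$. Concavity of $g$ gives $g(W)/W\le g(v)/v$ and
$$g(W)-g(v)\le2\delta^2vg'(v)\le C\delta^2\sqrt v\,e^{-v/2}\le C\delta^2g(v)/v .$$
Lemma 2 now gives (b). $\square$

### A.2 Proof of Theorem 2

The Excess rewards do not change if each $w_i^2$ is replaced by a *score* equal to a fixed multiple of $a_i^2$. Fix a DRep. Let the scores of the others have sum $S$ and minimum $\theta$, and put $D=S-(n-1)\theta$. Her fraction of the budget at score $y$ is
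$$\phi(y)=\frac{y-\theta}{D+y-\theta}\qquad\text{if }y>\theta.\tag{5}$$
It is zero if $y\le\theta$, except that it is $1/n$ when all $n$ scores are equal.

**Lemma 3.** *The Excess scheme has an equilibrium.*

*Proof.* We use [16, Proposition 5.1 and Corollary 5.2]. A game with compact metric strategy spaces and bounded Borel payoffs has a mixed equilibrium if the sum of the payoffs is upper semicontinuous and the mixed extension is payoff secure. Payoff security means that, for every mixed profile and $\varepsilon>0$, each player has a strategy that earns at least her current payoff minus $\varepsilon$ against all profiles of the others in some weak neighbourhood.

Here the sum of the payoffs is $B-\sum_ic(x_i)$, which is continuous. Given a mixed profile, choose a pure effort $x$ that earns at least the player's current payoff. As a function of the others' efforts, her reward is continuous except at $(x,\dots,x)$.

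If $x<1/2$, raise it slightly to a value that is not an atom of any opponent. By monotonicity and the continuity of $c$, this loses less than $\varepsilon/2$. Her expected payoff is then weakly continuous at the opponents' profile.

If $x=1/2$, her reward is always at least $B/n$, with equality at the exceptional point. It is therefore lower semicontinuous, and so is its expectation. $\square$

**Lemma 4.** *In every equilibrium, either all efforts equal $1/2$ almost surely, or some DRep has expected utility zero.*

*Proof.* Let $t$ be the smallest point in the union of the supports, and suppose that $t<1/2$. The DReps cannot all have an atom at $t$. Otherwise, moving from $t$ to a slightly higher effort would raise a DRep's expected reward by a fixed positive amount, at arbitrarily small cost.

If some DRep has an atom at $t$, then $t$ is a best response for her, and it almost surely earns no reward. If none does, take a DRep whose support contains $t$. She has best responses $x$ arbitrarily close to $t$. Their expected reward is at most $B$ times the probability that some opponent's effort is at most $x$, and this tends to zero.

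In both cases some DRep has utility at most zero. Equilibrium utilities are nonnegative. $\square$

**Lemma 5.** *Let the opponents' scores $Y_1,\dots,Y_{n-1}\in[0,1]$ be independent. Let $z_1,\dots,z_n\in[0,1]$ have sum $K\ge1$, and put $G=\sum_\ell\phi(z_\ell)$. If $\mathbb EG\le1$, then $\mathbb ES\ge K-2-\ln K$.*

*Proof.* For $y\le1$, the denominator in (5) is at most $S+1-n\theta$. Hence
$$G\ge\frac{K-n\theta}{S+1-n\theta}\qquad\text{whenever }n\theta<K.\tag{6}$$
The denominator in (6) is positive, because $n\theta<K\le n$ implies $\theta<1$.

Order the pairs $T_j=(Y_j,j)$ lexicographically, and let $T$ be their minimum. Define
$$\lambda(u)=\sum_j\Pr[T_j<u],\qquad\Lambda=\lambda(T).$$
By independence, $\Pr[T\ge u]=\prod_j(1-\Pr[T_j<u])\le e^{-\lambda(u)}$. If the set $\{u:\lambda(u)\ge s\}$ is nonempty, it is a countable increasing union of rays $\{u':u'\ge u\}$ with $\lambda(u)\ge s$. Therefore
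$$\Pr[\Lambda\ge s]\le e^{-s},\qquad\mathbb E\Lambda\le1.\tag{7}$$

Condition on $T=u=(t,i)$. For $j\ne i$, the law of $Y_j$ is its original law conditioned on $T_j>u$. Since $0\le Y_j\le1$, its conditional mean is at most $\mathbb EY_j+\Pr[T_j<u]$. Likewise $Y_i=t\le\mathbb EY_i+\Pr[Y_i<t]$. Summing gives
$$\mathbb E[S\mid T]\le\mathbb ES+\Lambda.\tag{8}$$

Put $\Delta=K-1-\mathbb ES$, and suppose that $\Delta>1+\ln K$. Then $K>2$. On the event $\Lambda<\Delta$, inequality (8) yields
$$n\theta\le\mathbb E[S+1\mid T]\le K-(\Delta-\Lambda)<K .$$
As $\theta$ is determined by $T$, inequality (6) and Jensen's inequality give, on this event,
$$\mathbb E[G\mid T]\ge\frac{K-n\theta}{K-n\theta-(\Delta-\Lambda)}\ge1+\frac{\Delta-\Lambda}K .$$
Elsewhere $G\ge0$. By (7),
$$1\ge\mathbb EG\ge1-e^{-\Delta}+\frac{\Delta-1}K ,$$
so $(\Delta-1)e^\Delta\le K$. But $(\Delta-1)e^\Delta>eK\ln K>K$, a contradiction. $\square$

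*Proof of Theorem 2.* Existence is Lemma 3. If all efforts equal $1/2$, both bounds are immediate. Otherwise, consider a DRep with utility zero. Use the scores $(x/x_{\max})^2$, which lie in $[0,1]$ in equilibrium.

Let $z_1,\dots,z_n$ be the scores of an affordable profile attaining $V^*$, so that $\sum z_\ell=K$. No deviation gives our DRep positive utility, so $B\,\mathbb E\phi(z_\ell)$ is at most the cost of score $z_\ell$. Summing over $\ell$ gives $\mathbb EG\le1$. By Lemma 5,
$$V\ge(1-u)V^*,\qquad\text{where }u=(\ln K+2)/K .$$

For the second bound we may assume that $K$ is large, because $A\ge0$. The function $g$ is increasing and $g(v)/\sqrt v$ is decreasing, so $g(V)\ge\sqrt{1-u}\,g(V^*)$. Theorem 1 and Corollary 1 then give
$$A\ge\sqrt{1-u}\,\Big(1-\frac CK\Big)A^*\ge\Big(1-\frac{\ln K+C}{2K}\Big)A^*.\qquad\square$$

### A.3 Proof of Theorem 3

Fix an anonymous monotone scheme, and use scores $y=a^2/s$ for a scale $s>0$. Rewards depend only on ratios of scores. For a distribution $\nu$, let $\pi_\nu(y)$ be a DRep's expected fraction of the budget at score $y$, when the others draw their scores independently from $\nu$.

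**Lemma 6.** *Let $\nu$ have a density supported in $[l,r]$, with $l>0$. Let $\eta>0$ and $s(r+\eta)\le1$. Then*
$$\gamma(y)=B\big(\pi_\nu(y)-\pi_\nu(l)\big)_++B(y-r)_+/\eta$$
*defines a continuous nondecreasing cost under which independent draws from $\nu$ form an equilibrium. The largest affordable score lies in $[r,r+\eta]$.*

*Proof.* The function $\pi_\nu$ is nondecreasing by monotonicity. For $y>0$, it is the expectation of a fixed bounded function of $(Y_1/y,\dots,Y_{n-1}/y)$. Since $\nu$ has a density, the law of this vector is continuous in $y$ in total variation. So $\gamma$ is continuous and nondecreasing, and it vanishes on $[0,l]$.

The utility $B\pi_\nu(y)-\gamma(y)$ is at most $B\pi_\nu(l)$, with equality on $[l,r]$. Finally, $\gamma(r)\le B$, and $\gamma(y)>B$ for $y>r+\eta$. $\square$

*Proof of Theorem 3.* Put
$$p=\frac{\ln n-3\ln\ln n}n,\qquad\alpha=\frac1{\ln n}.$$
Since $(1-p)^n=(1-o(1))(\ln n)^3/n$, for large $n$ we have
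$$p\le\alpha(1-p)^n.\tag{9}$$
Let $\mu$ be uniform on $[1,1+\frac1n]$ with probability $1-\alpha$, and uniform on $[1+p,1+p+\frac1n]$ otherwise. Its mean is at most $1+2/n$. We apply Lemma 6 with $r=1+p+1/n$, $\eta=p$ and $s=n^{-2}$.

*Case 1: $\pi_\mu(1+p)-\pi_\mu(1)\le1/n$.* Take $\nu=\mu$ and $l=1$. Score $1+p$ costs at most $B/n$, so it is affordable for all $n$ DReps together. Hence $V/V^*\le(1+2/n)/(1+p)$.

*Case 2: $\pi_\mu(1+p)-\pi_\mu(1)>1/n$.* Anonymity and the budget constraint give $\int\pi_\mu\,d\mu\le1/n$. By monotonicity, it follows that $\pi_\mu(1)\le(1-\alpha)/n$.

Let $\nu$ equal $\mu$ with probability $1-p$, and be uniform on $[\frac1{2n},\frac1n]$ otherwise. Let $N$ be the number of opponents who draw from the second component. Given $N$, a DRep at score $1$ earns no more than she would by drawing from $\mu$. By anonymity, that is at most a fraction $1/(n-N)$ of the budget. When $N=0$, she earns at most $(1-\alpha)/n$. Since $\mathbb E\frac1{n-N}=\frac{1-p^n}{n(1-p)}$, inequality (9) gives
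$$\pi_\nu(1)\le\frac1{n(1-p)}-\frac{\alpha(1-p)^{n-1}}n\le\frac1n .$$
Under the cost of Lemma 6 with $l=1/(2n)$, score $1$ is therefore affordable for all $n$ DReps together. Hence $V/V^*\le1-p+2/n$.

In both cases $V\le(1-p+C/n)V^*$. Also $n/(1+3p)\le K\le n$ and $V^*\le2/n$. For $v\le2/n$ we have $g(v)=\sqrt{2v/\pi}\,(1+O(1/n))$. Theorem 1(b) and Corollary 1 now give
$$A/A^*\le1-p/2+C/n .$$
As $K=n-O(\ln n)$, this is the claim. $\square$

### A.4 Proof of Theorem 4

(a) By Lemma 4, we may assume that some DRep has utility zero. Use the scores $a^2$. Let $z_1,\dots,z_n$ be the scores of an optimal profile for budget $(1-\varepsilon)B$, and let $Z>0$ be their sum. As in Appendix A.2, $G=\sum_\ell\phi(z_\ell)$ satisfies $\mathbb EG\le1-\varepsilon$.

Suppose that $2S<Z$. Then $n\theta\le S+\theta<Z$, so $N:=\sum_\ell(z_\ell-\theta)_+\ge Z-n\theta>0$. By (5) we have $G\ge N/(D+N)$. Hence
$$1-G\le\frac DN\le\frac{S+\theta-n\theta}{Z-n\theta}\le\frac{2S}Z .$$
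It follows that $\mathbb E\min\{1,2S/Z\}\ge\varepsilon$. Using both bounds in (2),
$$A\ge\frac{\mathbb E\min\{1,\sqrt S\}}{1+\sqrt2}\ge\frac{\min\{1,\sqrt Z\}}{2+\sqrt2}\,\mathbb E\min\{1,2S/Z\}\ge\frac\varepsilon4A^*((1-\varepsilon)B).$$

(b) Apply Lemma 6 with $\ln y$ uniform on $[-M,0]$, $r=\eta=1$ and $s=1/2$. One DRep at score $1$ is affordable, so $A^*\ge\sqrt s$. By (2) and Jensen's inequality, the equilibrium has $A\le\sqrt V\le\sqrt{sn/M}$. Take $M=n/\varepsilon^2$. $\square$

### A.5 Proof of Theorem 5

Let $a^\circ=2x^\circ$, and choose $\lambda$ with $\tanh(\lambda a^\circ)=a^\circ$. Put $h(a)=\cosh(\lambda a)-a\sinh(\lambda a)$. Markov's inequality applied to $e^{-\lambda\sum a_is_i}$ gives, for independent efforts,
$$P_{fail}\le\prod_i\mathbb E\,h(a_i),\qquad\text{and}\qquad h(a^\circ)=e^{-I(x^\circ)}.\tag{10}$$
So $\lfloor B/c(x^\circ)\rfloor$ DReps at effort $x^\circ$ fail with probability at most $e^{-\rho B+O(1)}$.

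Conversely, take an admissible profile and let $b_i=\operatorname{artanh}a_i$, so that $\ln\cosh b_i=I(x_i)$. By (1), Jensen's inequality and $\mathbb E|R|\le\|\mathbf b\|_2$,
$$-\ln(2P_{fail})\le\sum_i\mathbb EI(x_i)+\Big(\sum_i\mathbb Eb_i^2\Big)^{1/2}.$$
Comparing derivatives shows that $\ln\cosh b\ge\sqrt{1+b^2}-1$. Therefore
$$b_i^2\le I(x_i)\big(I(x_i)+2\big)\le\rho\,c(x_i)\big(I(x_{\max})+2\big).$$
Regularity gives $I(x_{\max})=o(B)$. Consequently
$$-\ln P_{fail}\le\sum_i\mathbb EI(x_i)+o(B)\le\rho\sum_i\mathbb Ec(x_i)+o(B)\le\rho B+o(B),$$
which proves (a).

If the exponent is attained, this chain shows that $\sum_i\mathbb Ec(x_i)=B-o(B)$ and $\sum_i\mathbb E[\rho c(x_i)-I(x_i)]=o(B)$. Outside a fixed neighbourhood of the maximizers, $\rho-I/c$ is bounded below by a positive constant. The expected spending there is therefore $o(B)$, which proves (b). $\square$

### A.6 Proof of Theorem 6

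In this proof, implicit constants and $o(1)$ terms may depend on $c$, but not on $n$ or on the equilibrium. Put $\tau=c(x^\circ)$ and $Q(t)=I(c^{-1}(t))/t$. The function $Q$ is continuous and tends to zero at infinity. Its maximum is $\rho$, and its largest maximizer is $\tau$.

*Step 1: the duels.* A duelist's reward depends only on the two efforts in her pair. Viewing $c(x)$ as a bid, each pair plays a two-player all-pay auction with common value $H$. Its unique equilibrium has both bids uniform on $[0,H]$ [11].

The reward of every other DRep depends only on her own effort and those of the duelists. Their efforts are atomless, so her expected utility is continuous in her effort. She therefore has a best response in $[0,x_{\max}]$, and an equilibrium exists.

Let $X_1<\dots<X_m$ be the efforts behind $v_1,\dots,v_m$, and put $\hat c(x)=\frac Hm|\{j:X_j\le x\}|$. Let $\eta=B^{-1/16}$, and let $\mathcal G$ be the event that
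$$|\hat c(x)-\min\{c(x),H\}|\le\eta\qquad\text{for all }x .$$
By the Dvoretzky–Kiefer–Wolfowitz inequality [7],
$$\Pr[\mathcal G^c]\le2e^{-2m\eta^2/H^2}\le2e^{-2B^{1/8}} .$$
On $\mathcal G$, the numbers $t_j=c(X_j)$ satisfy $|t_j-y_j|\le\eta$.

*Step 2: the scale.* Assume that $\mathcal G$ holds. Then $c(X_m)\ge H/2$, so regularity gives $1-4X_m^2=O(H^{-1/d})$.

If $y_j\in[1/L,L]$, then $I(X_j)\le\rho(L+1)$. Hence $1-4X_j^2\ge e^{-2\rho(L+1)}=B^{-o(1)}$. We also have $v_j/v_m=X_j/X_m$ and
$$(1-4X_j^2)-(1-4X_m^2)\le1-X_j^2/X_m^2\le1-4X_j^2 .$$
So $I(v_j/(2v_m))$ differs from $I(X_j)$ by at most a fixed negative power of $B$. As $L=B^{o(1)}$, there is a constant $\omega\in(0,1/16)$, depending on $c$, such that the quantity maximized in Definition 3 equals
$$Q(t_j)+t_j/L^2+O(B^{-\omega}).\tag{11}$$

*Step 3: the target.* Still on $\mathcal G$, choose $j$ with $y_j\in[\tau+\eta,\tau+2\eta]$, which is possible because $H/m\le\eta$. For large $B$ this index is eligible, and $t_j\in[\tau,\tau+3\eta]$. Since $I\circ c^{-1}$ is increasing,
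$$Q(t_j)\ge\rho\tau/(\tau+3\eta)=\rho-O(\eta).$$
By (11), the value $t=t_j$ at the index selected by the scheme satisfies
$$Q(t)+t/L^2\ge\rho+\tau/L^2-O(B^{-\omega}).$$
Because $Q\le\rho$, this gives $t\ge\tau-o(1)$. Because $t\le L+1$, it also gives $Q(t)\ge\rho-o(1)$, which forces $t\le\tau+o(1)$. Hence there is a deterministic $\zeta=o(1)$ such that $|\hat\tau-\tau|\le\zeta$ on $\mathcal G$.

*Step 4: the committee.* Let
$$k_0=\min\Big\{n-2m,\ \Big\lfloor\frac{B-mH}{(1+1/L)(\tau+\zeta)}\Big\rfloor\Big\}=(1-o(1))\frac B\tau .$$
On $\mathcal G$, the first $k_0$ DReps after the duelists are all eligible for payment. Their rewards never exceed $2L$. So the expected utility of such a DRep from spending $y\ge0$ is, uniformly in $y$,
$$U(y)=(1+1/L)\,\mathbb E\big[\min\{y,\hat\tau\}\mid\mathcal G\big]-y+O(\eta).$$
In particular,
$$U(\tau-\zeta)=\frac{\tau-\zeta}L+O(\eta),\qquad U(y)\le\min\Big\{\frac yL,\ \Big(1+\frac1L\Big)(\tau+\zeta)-y\Big\}+O(\eta).$$
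Since $\eta L\to0$, every best response has $y=\tau+o(1)$. Thus these $k_0$ DReps almost surely exert effort $x^\circ+o(1)$, and together they spend $B-o(B)$. By admissibility, all the others spend $o(B)$ in expectation.

*Step 5: the election.* In (10), each of the $k_0$ DReps contributes a factor $e^{-I(x^\circ)+o(1)}$. For the others we use
$$h(a)\le1+a^2\cosh\lambda,\qquad a^2\le2I(x)\le2\rho\,c(x).$$
Their factors therefore multiply to at most $e^{o(B)}$. Hence $P_{fail}\le e^{-(\rho-o(1))B}$. Theorem 5(a) gives the matching lower bound. $\square$

### A.7 Proof of Theorem 7

With $a=2x$, let $c(x)=I(x)/(a(1-a))$ and $c(0)=0$. This cost is regular, and $I/c=a(1-a)$ has the unique maximizer $x^\circ=1/4$. By Theorem 5(b) and the bound $a^2\le2\rho c(x)$, the given equilibria have
$$V=(1+o(1))\,B\,(2x^\circ)^2/c(x^\circ).$$

The function $x^2/c(x)$ is the product of $x^2/I(x)$ and $I(x)/c(x)$. At $x^\circ$ the first factor has negative derivative, and the second has derivative zero. So $x^\circ$ does not maximize $x^2/c(x)$. As $n/B\to\infty$, there is a constant $q<1$ with $V\le qV^*$ for large $B$. Moreover $K\ge V^*\to\infty$ and $V^*\le2\rho B$.

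Now consider the cost $\tilde c(x)=\min\{c(Bx),2B\}$, where $c$ is taken to be infinite from $1/2$ on. Dividing all efforts by $B$ preserves the shares, and preserves the costs of all efforts that cost at most $B$. It therefore turns each given equilibrium into an equilibrium for $\tilde c$. The values of $K$ and $V/V^*$ are unchanged, while $V^*$ is now at most $2\rho/B$. Theorem 1 and Corollary 1 give $A/A^*\le\sqrt q+o(1)$. $\square$

### A.8 Proof of Theorem 8

Let the DReps spend $t_1,\dots,t_n$ with $\sum t_i\le B$, and put $\mathbf b=\operatorname{artanh}\mathbf a$. By (1) and $|R|\le\sum b_i$,
$$1-A\ge\prod_i\frac{e^{-b_i}}{\cosh b_i}=\prod_i(1-a_i)=\prod_i\big(1-p(t_i)\big).$$
The density $p'(t)=\xi\mu e^{-\mu t}(1-e^{-\mu t})^{\xi-1}$ is log-concave for $\xi\ge1$. Hence so is its tail $1-p$ [8]. The concave function $\ln(1-p)$ vanishes at zero, so it is subadditive. Therefore
$$1-A\ge1-p\Big(\sum_it_i\Big)\ge1-p(B).$$
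A single DRep who spends $B$ attains $A=p(B)$. $\square$
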